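# Tight Communication Limits of Distributed Newton Steps for Multiple Energy Bodies: Three Coupled Carriers Are Harder Than Two

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article determines the number of neighbor-to-neighbor communication rounds needed to dispatch $N$ energy bodies that exchange power, heat and gas. Costs are quadratic and polynomially conditioned, and operating limits are inactive, so the problem is one exact Newton step. The network has bounded degree and known topology, and messages have $O(\log N)$ bits. On planar networks of diameter at most $D$, the worst-case complexity is $\min\{D^2,N^{2/3}\}+D$ rounds, up to polylogarithmic factors. The upper bound is attained by a deterministic distributed nested-Newton algorithm. The lower bound holds for every randomized algorithm, even if one body only needs its power price within an additive constant. For treewidth $O(\sqrt N)$, the complexity is $N^{2/3}$ up to polylogarithmic factors already at logarithmic diameter. In contrast, if no body couples more than two carriers, then $N^{o(1)}D$ rounds suffice on planar networks and $N^{o(1)}(\sqrt N+D)$ rounds suffice in general. Hence coupling the third carrier raises the worst-case communication cost by a polynomial factor.**

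***Index Terms*—Communication complexity, distributed algorithm, energy body (EB), nested dissection, Newton step.**

## I. Introduction

An energy internet joins electricity, heat and gas networks through energy bodies (EBs), each of which produces, consumes and trades several carriers [1], [2]. Its energy management problem should preferably be solved by messages between neighbors. Li *et al.* [1] formulated this problem with generation and delivery costs. They proposed a double-Newton dynamics that uses local Hessians and short messages, and reported that its convergence time grew little with the system size. They also argued that coupling among carriers makes energy management more difficult.

Two questions remain. How fast can any such algorithm be, however it uses second-order information? Does the difficulty of coupling belong to the problem, or only to the known algorithms?

Existing work falls roughly into three groups. The first analyzes particular Newton-type methods [1], [3], or proves lower bounds for restricted local computations on high-dimensional variables [4], [5]. These bounds do not cover arbitrary algorithms for bodies with three-dimensional variables.

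The second group treats one carrier, for which the Newton system is essentially a graph Laplacian. Forster *et al.* [6] solved Laplacian systems in $N^{o(1)}(\sqrt N+D)$ rounds and proved a lower bound $\tilde\Omega(\sqrt N+D)$ using the technique of [8]. Anagnostides *et al.* [7] obtained $N^{o(1)}D$ rounds on planar networks. These solvers rely on diagonal dominance, which three coupled carriers destroy.

The third group studies general linear systems in other models. Kyng and Zhang [9] showed that small generalizations of Laplacians are sequentially as hard as general systems. Communication between a few servers is studied in [10], [11], and the quadratic lower bound of [10] concerns exact solutions.

To my knowledge, the literature contains no round lower bound above $\sqrt N+D$ for polynomially conditioned linear systems on sparse networks. The contributions of this article, all under Assumptions 1 and 2 below, are as follows.

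1) A distributed nested-Newton (DNN) algorithm computes all prices in $\tilde O(N^{2/3}+\tau^{4/3}+D)$ rounds on networks of treewidth $\tau$. On planar networks it can also be run in $\tilde O(D^2)$ rounds.

2) Matching worst-case lower bounds are proved for planar networks of every diameter, and for networks of logarithmic diameter and treewidth $O(\sqrt N)$. They hold for all algorithms and use only device types present in [1].

3) If each body couples at most two carriers, the problem reduces to $O(\log^2N)$ Laplacian systems. Thus three is the least number of coupled carriers at which the larger complexity appears.

## II. System Structure and Preliminary Formulation

### A. EB Model

The EBs are the nodes of a connected graph $G=(V,E)$ with at most $N$ nodes, diameter $D$, treewidth $\tau$ and maximum degree $\Delta$. EB $i$ has a net generation $x_i\in\mathbb R^3$ of power, heat and gas, a must-run load $l_i\in\mathbb R^3$, and cost
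$$W_i(x_i)=\tfrac12x_i^TH_ix_i+q_i^Tx_i .$$
The off-diagonal entries of $H_i$ couple the carriers. The system is *pairwise coupled* if each $H_i$, after reordering the carriers, is block diagonal with blocks of order at most two. The coupled pair may vary with $i$.

### B. Energy Distribution Model Among EBs

Line $e$ carries a flow $\chi_e^\psi$ of each carrier $\psi\in\{p,h,g\}$ at cost $\frac12a_e^\psi(\chi_e^\psi)^2$. With $O$ the node-edge incidence matrix, the dispatch problem is
$$\min\ \sum_iW_i(x_i)+\frac12\sum_{e,\psi}a_e^\psi(\chi_e^\psi)^2\quad\text{s.t.}\quad O\chi^\psi=x^\psi-l^\psi\ \ \forall\psi. \tag{1}$$
This is the model of [1] with quadratic costs and inactive limits. For smooth costs, every equality-constrained Newton step has this form.

Let $\lambda_i\in\mathbb R^3$ be the prices at EB $i$. The optimality conditions are $x_i=H_i^{-1}(\lambda_i-q_i)$, $\chi^\psi_{(i,j)}=(\lambda_j^\psi-\lambda_i^\psi)/a_{(i,j)}^\psi$, and
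$$K\lambda=b,\qquad K=\bigoplus_iH_i^{-1}+\bigoplus_\psi O\,\mathrm{diag}(1/a^\psi)\,O^T,\qquad b_i=l_i+H_i^{-1}q_i. \tag{2}$$

*Assumption 1:* The degree $\Delta$ is bounded by a constant. For a fixed constant $C$ and $\kappa=N^C$, we have $\kappa^{-1}I\preceq H_i\preceq\kappa I$, $\kappa^{-1}\le a_e^\psi\le\kappa$, and $\|q_i\|,\|l_i\|\le\kappa$.

The spectrum of $K$ then lies in $[\kappa^{-1},\beta]$, where $\beta=(2\Delta+1)\kappa$.

### C. Communication Model and Complexity

*Assumption 2:* Every EB knows $G$, its own data and the costs of its incident lines. In each synchronous round, it may send $O(\log N)$ bits to each neighbor. Local computation and memory are unrestricted.

This is the CONGEST model with known topology [7]. It fits repeated dispatch, where the lines stay fixed while costs and loads change.

An algorithm *solves* (1) if every EB obtains its prices within $\varepsilon=N^{-C}$. Prices and generations determine each other locally, so at inverse-polynomial accuracy the two tasks are equivalent. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log N$. A *word* is a number with polylogarithmically many bits.

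## III. Newton-Based Distributed Energy Management Strategy

### A. Cluster Structure and Preliminary Knowledge

A *hierarchy* is a rooted tree of subsets of $V$, called clusters. The root is $V$, the children of a cluster partition it, and the leaves are singletons. The *boundary* $B_S$ consists of the EBs in $S$ that have a neighbor outside $S$. The *front* $\Phi_S$ is the union of the boundaries of the children of $S$, and $\Phi_S=S$ for a leaf. Note that $B_S\subseteq\Phi_S$.

Write $e(A,A')$ for the number of lines between $A$ and $A'$, and put $L=\log_2N$. The first lemma is a version of the decomposition in [13].

*Lemma 1:* There is a hierarchy of depth at most $L+1$ in which every cluster $S$ satisfies $|\Phi_S|=O(\tau L)$ and
$$\min\{|A\cap\Phi_S|,|\Phi_S\setminus A|\}\le12L\,e(A,S\setminus A)\qquad\text{for all }A\subseteq S. \tag{3}$$

*Lemma 2:* In this hierarchy, the EBs of each front can be marked *good* or *bad* so that:

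a) the fronts of any one depth contain at most $N^{1/3}$ bad EBs in total;

b) any fixed pattern in which each good EB sends and receives at most $q$ words, to and from good EBs of its own front, can be executed in $\tilde O(q+N^{2/3})$ rounds, simultaneously for all clusters of one depth.

Both lemmas are proved in Appendix A.

### B. Main Algorithm

The algorithm distributes nested dissection [12] over the network. For a cluster $S$, form system (2) using only the EBs and lines inside $S$. Eliminating all prices outside $\Phi_S$ gives a system $(F_S,f_S)$. Eliminating all prices outside $B_S$ gives $(\Sigma_S,\sigma_S)$.

The system $(F_S,f_S)$ is the direct sum of the children's systems $(\Sigma_{S'},\sigma_{S'})$, plus the terms of the lines between different children. With $B=B_S$, $Q=\Phi_S\setminus B_S$ and $(F,f)=(F_S,f_S)$,
$$\Sigma_S=F_{BB}-F_{BQ}F_{QQ}^{-1}F_{QB},\qquad \sigma_S=f_B-F_{BQ}F_{QQ}^{-1}f_Q, \tag{4}$$
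$$\lambda_Q=F_{QQ}^{-1}(f_Q-F_{QB}\lambda_B). \tag{5}$$

Call $S$ *regular* if at least half of its front is good, and *exceptional* otherwise. Fix a breadth-first spanning tree $\mathcal T$ of $G$.

---
**Algorithm 1: DNN Algorithm**

**Input:** The local data of (1).
**Output:** The prices $\lambda_i$.
**Initialize:** From $G$ alone, fix the hierarchy, the marks and all routing schedules.

1. For each depth, from the leaves upward, assemble $(F_S,f_S)$ and evaluate (4).
   - A regular cluster spreads its entries evenly over its good EBs.
   - An exceptional cluster is stored and processed at the root of $\mathcal T$.
2. For each depth, from the root downward, evaluate (5) and pass each child the prices on its boundary.

---

*Theorem 1:* Under Assumptions 1 and 2, the DNN algorithm solves (1) deterministically in $\tilde O(N^{2/3}+\tau^{4/3}+D)$ rounds. If $G$ is planar, a variant with a different hierarchy takes $\tilde O(D^2)$ rounds.

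The proof is given in Appendix B.

*Remark 1:* Planar graphs, and graphs excluding any fixed minor, have $\tau=O(\sqrt N)$. For them the first bound is $\tilde O(N^{2/3}+D)$, whereas collecting the data at a coordinator takes order $N$ rounds. Unlike the dynamics of [1], the DNN algorithm needs local memory that grows with $N$.

### C. Limits of All Distributed Algorithms

The lower bound uses the following two-party fact.

*Lemma 3:* There is an absolute constant $c$ with the following property. Alice holds $M_A$ and Bob holds $M_B$, both in $\mathbb R^{n\times n}$. Their entries are at most $n^c$ in absolute value, and $M=M_A+M_B$ satisfies $\|M^{-1}\|\le n^c$. Every public-coin protocol that finds $(M^{-1})_{11}$ within $\pm2$ with probability at least $3/4$ communicates $\Omega(n^2/\log^5n)$ bits.

*Theorem 2:* Let Assumptions 1 and 2 hold, with $C$ at least a suitable absolute constant. Consider any randomized algorithm with shared randomness. Suppose that, on every instance, it lets one designated EB find its power price within $\pm1$ with probability at least $3/4$.

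a) For every $1\le D<N$, it needs $\tilde\Omega(\min\{D^2,N^{2/3}\}+D)$ rounds on some planar network with at most $N$ EBs, degree at most 4 and diameter at most $D$.

b) It needs $\Omega(N^{2/3}/\log^7N)$ rounds on some network with at most $N$ EBs, degree at most 5, diameter $O(\log N)$ and treewidth $O(N^{1/3})$.

Lemma 3 and Theorem 2 are proved in Appendices C and D. Theorems 1 and 2 together give the main result.

*Corollary 1:* Under the assumptions of Theorem 2, the worst-case round complexity of (1), over planar networks with at most $N$ EBs, degree at most 4 and diameter at most $D<N$, is
$$\tilde\Theta\big(\min\{D^2,N^{2/3}\}+D\big).$$
Over networks of degree at most 5, treewidth $O(\sqrt N)$ and diameter $O(\log N)$, it is $\tilde\Theta(N^{2/3})$.

The next theorem shows that three-way coupling is responsible for these rates.

*Theorem 3:* Under Assumptions 1 and 2, a randomized algorithm solves every pairwise coupled instance with high probability in $N^{o(1)}(\sqrt N+D)$ rounds. On planar networks, $N^{o(1)}D$ rounds suffice.

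The proof is given in Appendix E.

*Remark 2:* Theorem 2 carries over to any model that contains these quadratic instances, including models with nonquadratic costs and congestion limits. Theorems 1 and 3 cover only the quadratic problem, or one Newton step whose data satisfy Assumption 1.

## IV. Test System and Comparison Analysis

### A. A Worst-Case Test System

This section builds the instance used for Theorem 2. Take $M_A,M_B$ as in Lemma 3, let $\mathbb 1$ be the all-ones matrix, and put
$$\mathbf M=\begin{pmatrix}M_A+n^c\mathbb 1&n^c\mathbb 1-M_B\\ I&I\end{pmatrix}. \tag{6}$$
Its entries are nonnegative. The equation $\mathbf M(z;z')=(f;f')$ is equivalent to
$$z'=f'-z,\qquad Mz=f-(n^c\mathbb 1-M_B)f'.$$
Hence $\|\mathbf M^{-1}\|\le n^{O(1)}$ and $(\mathbf M^{-1})_{11}=(M^{-1})_{11}$.

Let $\ell\in[n^2,2n^2)$ be a power of two. The network is a grid with $2n$ rows and $\ell$ columns, together with a complete binary tree whose leaves are the EBs of the top row, in order.

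Write the left half of $\mathbf M$ on the first $n$ columns and the right half on the last $n$ columns. Call the other columns *idle* and fill them with zeros. Let $\mu_{ij}\ge0$ be the number written at EB $(i,j)$.

Let $\psi(j)$ be heat for even $j$ and gas for odd $j$. At EB $(i,j)$, denote the power price by $p_{ij}$, the price of $\psi(j-1)$ by $u_{ij}$, and the price of $\psi(j)$ by $v_{ij}$. Consider the equations
$$p_{ij}-p_{i+1,j}=0,\qquad v_{ij}-u_{i,j+1}=0, \tag{7}$$
$$u_{ij}+v_{ij}+\mu_{ij}p_{ij}=0, \tag{8}$$
$$u_{11}=-1,\quad u_{i1}=0\ (i>1),\quad v_{i\ell}=0,\quad p_{ij}=0\ (j\text{ idle}). \tag{9}$$
Add equations setting all prices outside the grid to zero, and write the whole system as $\mathcal C\lambda=r$.

Each equation in (7) compares one carrier's prices across one line. Every other equation involves a single EB. For a small $\delta>0$, define an instance of (1) as follows.

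- Set $a_e^\psi=1$ for the line-carrier pairs occurring in (7), and $a_e^\psi=1/\delta$ for all others.
- At each EB, set $H_i^{-1}=\delta I+\sum ww^T$, summed over the coefficient vectors $w\in\mathbb R^3$ of its single-EB equations.
- Set $q=0$ and $l=\mathcal C^Tr$.

Then (2) becomes
$$(\mathcal C^T\mathcal C+\delta\Xi)\lambda=\mathcal C^Tr,\qquad 0\preceq\Xi\preceq(2\Delta+1)I. \tag{10}$$

*Remark 3:* The term contributed by (8) is the response of a flexible load with quadratic utility that consumes power, heat and gas in the fixed proportion $\mu_{ij}:1:1$. This is the load of [1, Eqs. (16)–(18), (24)] with coinciding ratio bounds. All other local terms are single-carrier units. Shifting the operating point makes the sign and capacity limits inactive.

### B. Comparison Analysis

Table I compares the results, with factors $N^{o(1)}$ omitted. All entries are proved bounds, and no simulations are reported.

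**TABLE I. Rounds Under Assumptions 1 and 2**

| Network class | Pairwise coupled (upper bound) | Three coupled carriers (tight) |
|---|---|---|
| Planar, $D\le N^{1/3}$ | $D$ | $D^2$ |
| Planar, $N^{1/3}\le D\le N^{2/3}$ | $D$ | $N^{2/3}$ |
| Planar, $D\ge N^{2/3}$ | $D$ | $D$ |
| $\tau=O(\sqrt N)$, $D=O(\log N)$ | $N^{1/2}$ | $N^{2/3}$ |

## V. Conclusion

For polynomially conditioned costs on known bounded-degree planar networks, a three-carrier Newton step costs $\tilde\Theta(\min\{D^2,N^{2/3}\}+D)$ rounds in the worst case. No use of local second-order information improves this rate, while pairwise coupling allows almost the diameter. The exact complexity on networks of large treewidth, and a matching upper bound with active limits, remain open.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We maintain for every cluster $S$ the invariant
$$e(A,V\setminus S)\le4L\,e(A,S\setminus A)\qquad\text{for }A\subseteq S,\ |A|\le|S|/2. \tag{11}$$
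It is trivial for $S=V$. Given $S$ with $|S|\ge2$, choose a partition into parts $S_j$ of size at most $|S|/2$ that minimizes
$$\Psi=\sum_je(S_j,V\setminus S_j)\,(L+\log_2|S_j|).$$
These parts are the children of $S$. View $\Psi$ as a sum over pairs $(v,e)$, where the line $e$ leaves the part containing its endpoint $v$. Each pair has weight in $[L,2L]$.

First, split a set $A\subseteq S_j$ with $|A|\le|S_j|/2$ off $S_j$. This lowers the weights of $e(A,V\setminus S_j)$ pairs by at least one and raises no old weight. It creates $2e(A,S_j\setminus A)$ new pairs. Minimality therefore gives (11) for $S_j$.

Next, take $A\subseteq S$ with $|A|\le|S|/2$. Replace the partition by $A$ and the nonempty sets $S_j\setminus A$. The old pairs with $v\in A$, of which there are at least $|A\cap\Phi_S|$, are removed. The other old weights do not rise. At most $2e(A,S\setminus A)+e(A,V\setminus S)$ pairs are added. By minimality and (11),
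$$L|A\cap\Phi_S|\le2L(2+4L)\,e(A,S\setminus A).$$
Applying this to the smaller side of a cut proves (3).

Finally, put $m=|\Phi_S|$. Since $G[S]$ has treewidth at most $\tau$, there is a set of at most $\tau+1$ nodes whose removal leaves components with at most $m/2$ front nodes each. Summing (3) over these components gives $m\le(\tau+1)(1+12L\Delta)$. ∎

*Proof of Lemma 2.* We use two classical results.

- If every cut has capacity at least $\phi$ times the product demand crossing it, the demand can be routed fractionally with congestion $O(\phi^{-1}\log N)$ [16].
- Packets on fixed simple paths of congestion $c$ and length at most $d$ can be scheduled in $O(c+d)$ steps [17].

The EB of a leaf is good. For any other cluster $S$, put $m=|\Phi_S|$ and let every $u\in\Phi_S$ send $1/m$ to every $v\in\Phi_S$. By (3), this demand can be routed inside $G[S]$ with congestion $\gamma=O(L^2)$.

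Call a path *long* if it has more than $4\gamma\Delta N^{2/3}$ lines. Mark $u$ bad if more than $1/4$ of its outgoing unit of flow uses long paths. The sum of flow times length is at most $\gamma\Delta|S|$, so at most $|S|N^{-2/3}$ EBs are bad. Clusters of one depth are disjoint, which proves a).

For a good $u$, let $f_u(v)\le1/m$ be the flow reaching $v$ on short paths. Its total is at least $3/4$. Hence any two good EBs satisfy
$$\sum_v\min\{f_u(v),f_{u'}(v)\}\ge1/2.$$
One unit can thus travel from $u$ to $u'$ through these common endpoints, using at most twice the short flows of $u$ and of $u'$.

The pattern in b) therefore has a fractional routing of congestion at most $4q\gamma$, on paths of length $\tilde O(N^{2/3})$. Choosing a random path for each word and applying a Chernoff bound shows that some integral routing has congestion $O(q\gamma+L)$. Scheduling these paths proves b). All choices depend only on $G$ and the pattern. ∎

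## Appendix B: Proof of Theorem 1

*Precision.* Principal submatrices and Schur complements keep their spectra in $[\kappa^{-1},\beta]$. With $Y=I-F_{QQ}/\beta$,
$$F_{QQ}^{-1}=\beta^{-1}\prod_{s=0}^{J-1}\big(I+Y^{2^s}\big)+F_{QQ}^{-1}Y^{2^J}.$$
For $P$ polylogarithmic in $N$, some $J=O(L)$ makes the norm of the last term at most $2^{-P}$, and we drop it.

The whole computation is then a circuit of matrix sums and products of depth $O(L^2)$. Every exact intermediate matrix or vector has norm $N^{O(1)}$. With $P$ fractional bits, one step turns input errors $\eta\le1$ into an error $N^{O(1)}(\eta+2^{-P})$. Thus $P=O(L^3)$ bits give accuracy $\varepsilon$.

It remains to count the rounds at one depth. Besides Lemma 2, we use the fact that any $q$ words can be routed along $\mathcal T$ in $\tilde O(q+D)$ rounds.

*Elimination.* Exceptional clusters are processed locally at the root of $\mathcal T$.

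In a regular cluster with $m=|\Phi_S|$, there are $g\ge m/2$ good EBs, each holding $O(m)$ entries. Matrices are multiplied by the three-dimensional method [15]. Put $s=\lfloor g^{1/3}\rfloor$, cut each factor into $s\times s$ blocks, and assign the $s^3$ block products to different good EBs.

Each EB then sends and receives $O(m^2/s^2+ms)=O(m^{4/3})$ words, including the partial sums. By Lemmas 1 and 2, evaluating (4) takes $\tilde O(\tau^{4/3}+N^{2/3})$ rounds.

*Assembly.* A child $S'$ must hand $O(|B_{S'}|^2)$ words to its parent $S$. Note that $B_{S'}\subseteq\Phi_{S'}\cap\Phi_S$. Call the handover *direct* if both clusters are regular and at least half of $B_{S'}$ is good in both fronts.

For a direct handover, spread the words evenly over these doubly good EBs, routing first within $S'$ and then within $S$. Different children fill different entries of $F_S$. Every EB thus has load $O(|\Phi_{S'}|+|\Phi_S|)=\tilde O(\tau)$, and Lemma 2 applies.

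If a handover is not direct, one of the following holds.

- $S'$ is exceptional. Then $|B_{S'}|$ is at most twice the number of bad EBs in $\Phi_{S'}$.
- $S$ is exceptional. Then the sum of $|B_{S'}|$ over all its children is at most twice the number of bad EBs in $\Phi_S$.
- More than half of $B_{S'}$ is bad in $\Phi_{S'}$ or in $\Phi_S$.

By Lemma 2a), the handovers that are not direct therefore satisfy
$$\sum|B_{S'}|=O(N^{1/3}),\qquad\text{and hence}\qquad\sum|B_{S'}|^2=O(N^{2/3}).$$
Sending all of them along $\mathcal T$ takes $\tilde O(N^{2/3}+D)$ rounds.

The coefficients of a line between two children are sent by one of its endpoints. A good endpoint in a regular cluster uses Lemma 2. The other endpoints number $O(N^{1/3})$ and use $\mathcal T$.

The downward pass reverses the same routes. Summing over the $O(L)$ depths gives the first bound.

*Planar networks.* The following hierarchy is similar to the decomposition in [14]. Triangulate $G$ with virtual edges. The duals of the edges outside $\mathcal T$ form a tree $\mathcal T^*$ on the faces, of degree at most three.

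Split $\mathcal T^*$ recursively into a centroid and the remaining subtrees. The depth is $O(L)$. Each resulting piece $R$ has at most four children, and $t=O(L)$ edges of $\mathcal T^*$ leave it.

Assign every EB to one incident face, and let $S_R$ consist of the EBs assigned to faces of $R$. The clusters are the components of the graphs $G[S_R]$, followed by a last level of singletons.

An EB lying on both a face in $R$ and a face outside $R$ belongs to one of the $t$ fundamental cycles of the edges leaving $R$. Each such cycle has at most $2D+1$ nodes. Every line leaving $S_R$ has an endpoint of this kind. Hence the boundaries, and also the fronts, of the clusters in $S_R$ have total size $\tilde O(D)$.

Let $G_R$ consist of the lines of $G$ that lie on a face of $R$ or join two nodes of $S_R$. We claim that its components have diameter $\tilde O(D)$.

The edges of the triangulation lying on faces of $R$ form a connected graph. Take an edge $e$ whose dual is internal to $R$. Add modulo two the boundaries of the faces of $R$ on one side of this dual edge. The result is an even subgraph containing $e$ and no other such edge. So all such edges can be deleted without disconnecting the graph.

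Deleting also the $t$ edges whose duals leave $R$ yields at most $t+1$ subtrees of $\mathcal T$, each of diameter at most $2D$. These subtrees span $G_R$, which proves the claim.

Now process each cluster at one of its own EBs. The clusters in $S_R$ receive $\tilde O(D^2)$ words in total, along shortest paths in $G_R$. A line belongs to at most three graphs $G_R$ at each depth. By [17], each depth takes $\tilde O(D^2)$ rounds. ∎

## Appendix C: Proof of Lemma 3

We use two published results.

- *Gap-Hamming* [18]. Given $x,y\in\{\pm1\}^d$, distinguishing $\langle x,y\rangle\ge\sqrt d$ from $\langle x,y\rangle\le-\sqrt d$ with error $1/3$ requires $\Omega(d)$ bits, even with public coins.
- *Eigenvalue fluctuations* [19, Theorem 5 and Remark 8]. Let a $k\times k$ matrix from the Gaussian orthogonal ensemble (GOE) have off-diagonal variance $1/k$. Let $\xi_r$ be its $r$th largest eigenvalue, with $r=\lfloor k/4\rfloor$. There are numbers $\theta_k\to\theta\in(0,2)$ such that $k(\xi_r-\theta_k)/\sqrt{\log k}$ converges in law to a centered normal variable.

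The proof turns Gap-Hamming into an eigenvalue count, the count into a rank test, and the rank test into one linear system. Rank reductions to linear systems also appear in [24], and the quadrature in Step 2 is the standard sinc rule [23]. Throughout, $k$ is large.

*Step 1: An eigenvalue count.* Put $d=\lfloor k^2/(A\log k)\rfloor$ for a large constant $A$. Draw public independent GOE matrices $G_1,\dots,G_d$, and a public uniform $\omega\in[0,1/k]$. Define
$$X_A=\frac{1}{\sqrt{2d}}\sum_sx_sG_s,\qquad X_B=\frac1{\sqrt{2d}}\sum_sy_sG_s,\qquad X=X_A+X_B-(\theta_k+\omega)I.$$
Then $X_A+X_B$ is distributed as $\sigma$ times a GOE matrix, where $\sigma^2=1+\langle x,y\rangle/d$. In the two cases, respectively,
$$\sigma\ge1+\frac1{3\sqrt d}\qquad\text{or}\qquad\sigma\le1-\frac1{3\sqrt d}.$$

With probability at least $0.99$, we have $|\xi_r-\theta_k|\le A_0\sqrt{\log k}/k$ for a constant $A_0$. Let $\nu$ be the number of positive eigenvalues of $X$. If $A$ is large enough, this event implies $\nu\ge r$ in the first case and $\nu<r$ in the second.

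By Markov's inequality, $\|X_A\|,\|X_B\|\le k/3$ with probability $1-o(1)$. The shift $\omega$ puts an eigenvalue of $X$ within $k^{-3}$ of zero with probability at most $2/k$. We may thus assume that all eigenvalues of $X$ have absolute value in $[k^{-3},k]$.

*Step 2: A rank test.* Set $\zeta=1/\ln k$, $t_j=e^{j\zeta}$ and $J=\lceil12\ln^2k\rceil$. Define
$$\varphi(x)=\frac{2\zeta}{\pi}\sum_{|j|\le J}\frac{t_jx}{x^2+t_j^2}=\mathrm{sgn}(x)\,\frac\zeta\pi\sum_{|j|\le J}\mathrm{sech}(j\zeta-\ln|x|).$$
The Fourier transform of $\mathrm{sech}$ is $\pi\,\mathrm{sech}(\pi s/2)$. By Poisson summation, the sum over all integers $j$, multiplied by $\zeta/\pi$, differs from one by $O(e^{-\pi^2/\zeta})=O(k^{-9})$. For $|x|\in[k^{-3},k]$, truncation adds another $O(k^{-9})$. Thus $\frac12(I+\varphi(X))$ is within $k^{-8}$ of the projector $\Pi$ onto the positive eigenspace of $X$.

Let $U$ consist of the first $r$ columns of $I_k$. Put $\eta=k^{-7}$ and
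$$T=\tfrac12U^T(I+\varphi(X))U+\eta I,\qquad \Pi_r=U^T\Pi U.$$
Then $\Pi_r+\frac\eta2I\preceq T\preceq\Pi_r+2\eta I$. By orthogonal invariance, given the spectrum and $\omega$, the matrix $\Pi$ is a uniformly random projector of rank $\nu$.

Suppose $\nu\ge r$. Represent $\Pi=Z(Z^TZ)^{-1}Z^T$, with $Z$ a $k\times\nu$ standard Gaussian matrix. Since $\Pi\succeq ZZ^T/\|Z\|^2$,
$$(T^{-1})_{11}\le(\Pi_r^{-1})_{11}\le\|Z\|^2/\rho^2,$$
where $\rho$ is the distance from the first row of $Z$ to the span of rows $2,\dots,r$. The variable $\rho^2$ is chi-squared with $\nu-r+1\ge1$ degrees of freedom. With probability $1-o(1)$, we have $\rho^2\ge1/k$ and $\|Z\|^2\le k^3$. Hence $(T^{-1})_{11}\le k^4$.

Suppose $\nu<r$. The kernel of $\Pi_r$ is then nonzero and has a rotation-invariant law. A uniform unit vector $w$ in it is uniform on the sphere of $\mathbb R^r$. With probability $1-o(1)$,
$$(T^{-1})_{11}\ge w_1^2/(2\eta)\ge k^{-3/2}k^7/2\ge k^5 .$$
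An estimate within $\pm2$ therefore distinguishes the two cases.

*Step 3: One linear system.* Put
$$Z_j=\begin{pmatrix}X&t_jI\\t_jI&-X\end{pmatrix},\qquad \bar U=\begin{pmatrix}U\\0\end{pmatrix}.$$
Since $Z_j^2=I_2\otimes(X^2+t_j^2I)$,
$$\|Z_j^{-1}\|\le1/t_j,\qquad \bar U^TZ_j^{-1}\bar U=U^TX(X^2+t_j^2I)^{-1}U.$$
Let $M$ be the matrix of the map
$$\big(z,(w_j)_j\big)\mapsto\Big((\tfrac12+\eta)z+\frac\zeta\pi\sum_jt_j\bar U^Tw_j,\ \ (Z_jw_j-\bar Uz)_j\Big).$$
Its Schur complement on $z$ is $T$, so $(M^{-1})_{11}=(T^{-1})_{11}$.

The matrix $M$ is affine in $X$. It therefore splits as $M_A+M_B$, with each part known to one player. We have $k^{-13}\le t_j\le k^{13}$ and $\|T^{-1}\|\le2k^7$. So the entries of both parts, and $\|M^{-1}\|$, are at most $k^{O(1)}$.

The order of $M$ is $O(k\log^2k)$. Given $n$, choose $k=\Theta(n/\log^2n)$ and pad $M$ with an identity block. A protocol as in the lemma then solves Gap-Hamming with error at most $1/4+0.01+o(1)<1/3$. Its cost is $\Omega(d)=\Omega(n^2/\log^5n)$. ∎

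## Appendix D: Proof of Theorem 2

*The prices solve the linear system.* Use the test system of Section IV-A, and put $z_j=(-1)^{j+1}p_{1j}$. Equations (7) and (8) telescope along row $i$ to
$$(-1)^jv_{ij}=u_{i1}+\sum_{j'\le j}\mu_{ij'}z_{j'}. \tag{12}$$
By (9), the entries of $z$ in the columns that are not idle satisfy $\mathbf Mz=e_1$. Conversely, this solution extends by (12) to a solution $\lambda^\circ$ of $\mathcal C\lambda=r$. Its power price at EB $(1,1)$ is $(M^{-1})_{11}$.

Now suppose that $\|\mathcal C\lambda\|_\infty\le1$. Then $|p_{ij}-p_{1j}|\le2n$, and (12) holds up to an error $n^{O(1)}$. Also $|u_{i1}|,|v_{i\ell}|\le1$, so $\|\mathbf Mz\|\le n^{O(1)}$. This bounds $z$, and then (12) bounds all other prices. Hence
$$\|\lambda\|\le\Gamma\|\mathcal C\lambda\|\qquad\text{for all }\lambda,$$
where $\Gamma=n^{O(1)}$ depends only on $n$. In particular, $\|\lambda^\circ\|\le\Gamma$.

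By (10), the true prices satisfy
$$(\mathcal C^T\mathcal C+\delta\Xi)(\lambda-\lambda^\circ)=-\delta\Xi\lambda^\circ.$$
For $\Delta\le5$ and $\delta=1/(11\Gamma^3)$, this gives $\|\lambda-\lambda^\circ\|\le1$. The instance satisfies Assumption 1 for a large absolute constant $C$. An estimate of $p_{11}$ within $\pm1$ therefore solves the problem of Lemma 3.

*Two-party simulation.* We follow the moving-cut argument of [8]. Give each grid EB its column number as its position. Give each inner tree node the position of its leftmost leaf. Grid lines change the position by at most one. For every $j$, at most $\log_2\ell$ tree lines join a position $\le j$ to a position $>j$.

Alice knows all inputs at positions $\le\ell-n$, and Bob knows all inputs at positions $>n$. We maintain the following invariant for $t\le\ell/2-n$: after $t$ rounds, Alice knows the states at positions $\le\ell-n-t$, and Bob knows those at positions $>n+t$.

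To advance one round, Alice lacks only messages sent into her smaller region from positions $>\ell-n-t$. These travel on at most $\log_2\ell$ tree lines. Bob knows their senders' states and forwards them. The same holds with the players exchanged.

Each round thus costs $O(\log^2N)$ bits, and Alice learns the output of EB $(1,1)$. By Lemma 3, the number of rounds is at least
$$\min\Big\{\frac\ell2-n,\ \Omega\Big(\frac{n^2}{\log^5n\,\log^2N}\Big)\Big\}=\Omega\Big(\frac{n^2}{\log^7N}\Big). \tag{13}$$

*Part a).* The test network is planar and has degree at most 4. For large $n$, it has at most $5n^3$ EBs and diameter at most $5n$. Taking $n=\lfloor\min\{D/5,(N/5)^{1/3}\}\rfloor$ in (13) gives the term $\min\{D^2,N^{2/3}\}$.

For the term $D$, take a path with $D$ lines, $a_e^\psi=1$, $H_i=N^5I$ and $q=0$. The nonzero Laplacian eigenvalues of the path are at least $N^{-2}$. A unit power load at one end therefore changes the price at the other end by at least $N^4-N^2>2$. This change cannot be detected in fewer than $D$ rounds. The harder of the two networks proves a).

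*Part b).* Add to each column a balanced binary tree whose leaves are the EBs of that column. The new nodes take the position of their column. As with all EBs outside the grid, their prices are set to zero in $\mathcal C\lambda=r$, and their lines have cost $1/\delta$. The arguments above are unchanged.

The network now has degree at most 5, diameter $O(\log n)$ and at most $9n^3$ EBs. Take as bags two consecutive columns, their column trees, and their ancestors in the top tree. These bags show that the treewidth is $O(n)$. Choosing $n=\lfloor(N/9)^{1/3}\rfloor$ in (13) proves b). ∎

## Appendix E: Proof of Theorem 3

Pairwise coupling makes $K$ a matrix of factor width two, which a diagonal scaling turns into a diagonally dominant matrix [20]. We find the scaling by the halving scheme of [21].

*Scaling.* Let $\hat K$ be $K$ with each off-diagonal entry replaced by minus its absolute value. This changes only signs within the $2\times2$ blocks of the matrices $H_i^{-1}$, and preserves their eigenvalues. Hence $\hat K\succeq\kappa^{-1}I$.

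Call $v$ a *scaling for* $\alpha\ge0$ if its entries lie between $N^{-O(1)}$ and $N^{O(1)}$ and $(\hat K+\alpha I)v\ge0$. Then both
$$\mathrm{diag}(v)(\hat K+\alpha I)\,\mathrm{diag}(v)\qquad\text{and}\qquad\mathrm{diag}(v)(K+\alpha I)\,\mathrm{diag}(v)$$
are symmetric and diagonally dominant (SDD). The all-ones vector $\mathbf 1$ is a scaling for $\alpha=2\kappa$.

Given a scaling for $\alpha$, put $\alpha'=\alpha/2$, or $\alpha'=0$ if $\alpha\le1/\kappa$. Then
$$\hat K+\alpha'I\preceq\hat K+\alpha I\preceq2(\hat K+\alpha'I).$$
So $O(L)$ Richardson steps, each using one SDD solve of inverse-polynomial accuracy, give a vector $v'$ with
$$\|(\hat K+\alpha'I)v'-\mathbf 1\|_\infty\le1/2.$$

The matrix $\hat K+\alpha'I$ is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. Consequently,
$$v'_i\ge\frac1{2(\hat K+\alpha'I)_{ii}},\qquad\|v'\|\le\frac32\kappa\sqrt{3N}.$$
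Thus $v'$ is a scaling for $\alpha'$. After $O(L)$ stages we reach $\alpha=0$, and one more SDD solve gives $\lambda$.

*Reduction to Laplacians.* For an SDD matrix $A$, use the double cover [22], with two nodes $i,i'$ per coordinate.

- If $A_{ij}<0$, add edges $ij$ and $i'j'$ of weight $|A_{ij}|$.
- If $A_{ij}>0$ and $i\ne j$, add edges $ij'$ and $i'j$ of weight $A_{ij}$.
- Give the edge $ii'$ half the diagonal excess of row $i$.

The resulting Laplacian maps $(y;-y)$ to $(Ay;-Ay)$. It is supported on the six-layered graph $\hat G$, obtained from $G$ by replacing each node with a 6-clique and each line with a matching.

Round all weights on $\hat G$ up to positive multiples of a sufficiently small inverse polynomial. Since $A$ is polynomially conditioned, this changes the solution negligibly. One round on $\hat G$ costs $O(1)$ rounds on $G$.

Laplacian systems with polynomially bounded weights can be solved to inverse-polynomial accuracy in $N^{o(1)}(\sqrt N+D)$ rounds [6, Theorem 1]. With known topology, they can also be solved in $N^{o(1)}\mathrm{SQ}(\hat G)$ rounds, where SQ denotes shortcut quality [7, Theorem 1.2]. Moreover, $\mathrm{SQ}(\hat G)=\tilde O(\mathrm{SQ}(G))$ [7, Theorem 3.11], and $\mathrm{SQ}(G)=\tilde O(D)$ for planar $G$ [25]. We use $O(L^2)$ such solves, which proves both bounds. ∎
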